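# Deterministic computation of non-equilibrium stationary states: damage healing and the Bethe threshold at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic cavity method estimates stationary magnetizations of asymmetric kinetic Ising models, with uncontrolled errors from loops and memory. We give a deterministic scheme that reaches accuracy $\epsilon$ at a cost per spin polynomial in $1/\epsilon$ and independent of system size. It applies to parallel and random sequential updates on any graph of bounded degree, provided that damage heals. This means that, at some fixed time, the worst-case probabilities for single initial flips to change any given spin sum to at most a constant below one. Under the same condition, local stationary averages are analytic uniformly in system size. For every $a>0$ and all sufficiently large $\Delta$, we prove that damage heals when $(\Delta-1+a)\tanh\beta\le1$ on every network of maximum degree $\Delta$ with couplings $|J_{ij}|\le1$, whatever the signs, asymmetry and fields. Known hardness results apply when $(\Delta-1)\tanh\beta>1$, so at large degree the Bethe temperature remains the computational threshold without detailed balance. For fully asymmetric networks with $\pm1$ couplings, fixed in-degree, large girth and weak fields, the scheme works at every temperature above the critical point of the cavity equations.

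## I. Introduction

For Ising systems in equilibrium it is known how far deterministic methods can go. Take a graph of maximum degree $\Delta$, couplings $|J_{ij}|\le1$ and arbitrary fields. If $(\Delta-1)\tanh\beta<1$, a corrected form of Belief Propagation gives each magnetization to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, whatever loops the graph has [1,2]. If $(\Delta-1)\tanh\beta>1$, no polynomial-time method exists unless $\mathrm{NP}=\mathrm{RP}$ [3]. The dividing line is the critical temperature of the Bethe lattice.

With asymmetric couplings there is no formula for the stationary measure, and these algorithms lose their starting point. Aurell and Mahmoudi [4] proposed to compute stationary magnetizations by the dynamic cavity method, with messages assumed to factorize in time. They found good agreement with Monte Carlo at high temperature, for both parallel and sequential updates. Their work raises two questions. Can such a calculation be completed to a deterministic scheme of arbitrary accuracy and polynomial cost? And down to what temperature?

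Our approach starts from a state that is factorized in space and time, for instance the one produced by the method of [4]. We join it to the true stationary state by a family of dynamics in which spins are periodically redrawn from the factorized state. The Taylor coefficients in the interpolation parameter are sums over small connected clusters, and they can be resummed if the stationary state is analytic along the whole family. The main technical step shows that control of the response to one flipped spin gives control of the responses of all orders.

There are three results, each valid for both update rules. The first (Theorem 1) is that damage healing, on any graph of bounded degree, implies analyticity and a deterministic scheme of cost $\epsilon^{-C}$ per spin. The exponent depends on the degree and the healing constants, but not on system size. The second (Theorem 2) is that damage heals on all networks with $|J_{ij}|\le1$ and $(\Delta-1+a)\tanh\beta\le1$, for any fixed $a>0$ and sufficiently large $\Delta$. Together with the known lower bounds, this places the non-equilibrium threshold at
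$$\coth\beta=\Delta-1+o(1),\qquad \Delta\to\infty .$$
The third (Theorem 3) concerns fully asymmetric $\pm1$ networks with fixed in-degree, large girth and weak fields. There, healing holds down to the exact cavity critical temperature, without a large-degree limit.

Section II reviews earlier work and defines the model. Section III recalls the mean-field bound. Section IV constructs the scheme, and Section V establishes where it applies. Section VI discusses limitations. The key estimate is proved in the Appendix.

## II. The asymmetric kinetic Ising model and damage healing

Diluted asymmetric networks were solved at finite times by Derrida, Gardner and Zippelius [5]. Cavity equations for spin histories were developed by Neri and Bollé [6] and by Kanoria and Montanari [7]. Matrix-product versions now treat stationary states numerically [8]. All of these rely on a tree-like graph. The comparison of two copies driven by the same noise is known as damage spreading [9]. It underlies the ergodicity criterion of Vaserstein and Dobrushin [10], for which Maes and Shlosman gave finite-time extensions [11]. For symmetric ferromagnets, rapid mixing holds down to the Bethe temperature on every graph [12].

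The work closest to Theorem 1 follows updates backward in time. Feng et al. [13] derandomize Markov chains in this way, and Liu et al. [14] extend them to complex weights. Both need the backward exploration to be a subcritical percolation process, which we do not assume. On $\mathbb Z^d$, Ott [15] derived analyticity of the Ising pressure from the dynamics by coarse-graining, using the slow growth of the lattice. For rapidly mixing dynamics on $d$-dimensional lattices, light-cone simulation costs $\exp O(\log^d(1/\epsilon))$ [16]. For Gibbs measures, couplings of conditional distributions give deterministic algorithms [17] and absence of zeros [18]. The passage from analyticity to an algorithm is Barvinok's interpolation method [19], with cluster enumeration as in Patel and Regts [20].

We consider $N$ spins $\sigma_i=\pm1$. An update of site $i$ sets $\sigma_i=+1$ with probability
$$p_i(\sigma)=\tfrac12\bigl(1+\tanh\beta h_i\bigr),\qquad h_i=\theta_i+\sum_{j\in\partial i}J_{ij}\sigma_j . \tag{1}$$
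Here $J_{ii}=0$, and $\partial i=\{j:J_{ij}\ne0\}$ is the set of inputs of $i$. No relation between $J_{ij}$ and $J_{ji}$ is assumed. Degree, distance and girth refer to the undirected graph that links $i$ and $j$ when either coupling is nonzero. All degrees are at most $\Delta$, where $\Delta\ge2$.

Under *parallel* updates, every site is updated at each positive integer time. Under *sequential* updates, each site has an independent Poisson clock of rate one. This gives the same stationary state as updating one random spin per step, as in [4]. We write $P_t$ for the transition operator on observables, so that $P_t=e^{t\mathcal L}$ in the sequential case. The stationary average of $g$ is $\langle g\rangle$.

Each update uses an independent uniform number $U\in[0,1]$ and returns $+1$ if $U\le p_i$. Let $\sigma^x(t)$ be the evolution from the state $x$, with the same clocks and numbers for all $x$. Let $x^{j\pm}$ be $x$ with spin $j$ set to $\pm1$. Define
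$$C_{ij}(t)=\max_x\Pr\bigl[\sigma_i^{x^{j+}}(t)\ne\sigma_i^{x^{j-}}(t)\bigr],\qquad D(t)=\max_i\sum_jC_{ij}(t). \tag{2}$$
We say that *damage heals with constants $(T,\rho)$* if $D(T)\le\rho<1$, where $T$ is a positive integer.

Changing one spin at a time shows that
$$\Pr[\sigma_i^x(t)\ne\sigma_i^y(t)]\le\sum_{j:\,x_j\ne y_j}C_{ij}(t).$$
By the Markov property, $D(t+t')\le D(t)D(t')$. The total variation distance to stationarity is at most $ND(t)$.

A *causal path* of length $\ell$ is a sequence of distinct sites $v_0,\dots,v_\ell$, each an input of the next, such that $v_1,\dots,v_\ell$ have updates at strictly increasing times. Given the clocks, the initial spin or an update at $v$ can affect site $i$ only if a causal path leads from $v$ to $i$. Indeed, loops can be erased from any chain of dependence. Under either rule, the expected number of causal paths of length $\ell$ that start at a given site during $[0,t]$ is at most
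$$(\Delta t)^\ell/\ell!\,. \tag{3}$$
The same bound holds for paths ending at a given site. Hence $D(t)\le e^{\Delta t}$, and healing gives
$$D(t)\le e^{\Delta T}\rho^{\lfloor t/T\rfloor}. \tag{4}$$

## III. The mean-field bound

Flipping $\sigma_k$ changes $p_i$ by at most $\tau_{ik}=\tanh|\beta J_{ik}|$. The vector $u$ of disagreement probabilities between two copies therefore obeys $u(t+1)\le\tau u(t)$ or $\dot u\le(\tau-1)u$. Entry by entry,
$$C(t)\le\tau^t\quad\text{(parallel)},\qquad C(t)\le e^{t(\tau-1)}\quad\text{(sequential)}. \tag{5}$$
Damage thus heals with $T=1$ under the classical condition [10]
$$\max_i\sum_j\tanh|\beta J_{ij}|<1. \tag{6}$$
For $|J_{ij}|\le1$ and any $\Delta$, this covers $\Delta\tanh\beta<1$. The bound treats each spin as maximally sensitive, and so misses the cavity correction from $\Delta$ to $\Delta-1$.

## IV. The scheme

**Theorem 1.** *Given $\Delta$, $T$ and $\rho<1$, there are constants $\delta>0$ and $C$ with the following property. Consider either update rule on a network of degree at most $\Delta$ with $D(T)\le\rho$. Let $g$ depend on a nonempty set $A_0$ of spins, with $|g|\le1$.*

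*(i) The average $\langle g\rangle$ extends analytically to all complex values of the $\beta\theta_i$, and of the $\beta J_{ij}$ on existing links, that are each within $\delta$ of the given values. The extension is bounded by $2^{|A_0|}$.*

*(ii) For $0<\epsilon\le1/2$, a deterministic algorithm computes $\langle g\rangle$ to within $\epsilon$ in at most $(2^{|A_0|}/\epsilon)^C$ arithmetic operations, given access to the graph and the probabilities (1).*

### A. Complex weights and stationary states

A *block* of integer length $L$ consists of the updates in $(0,L]$ under either rule, followed by one final update of every site. Each update of a site $v$ carries a *mark*: a Boolean function giving the new spin in terms of $\sigma_v$ and the inputs of $v$. The final mark may depend on $\sigma_v$ only.

Marks are independent of each other and of the clocks. Each site has one law for its ordinary marks and one for its final mark. The rule (1) corresponds to the mark $\operatorname{sign}(p_v-U)$.

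A block defines a random map $\Xi$ of configurations, an operator $Qg(x)=\mathbb E\,g(\Xi(x))$, and damage coefficients
$$c_{ij}=\max_x\Pr[\Xi_i(x^{j+})\ne\Xi_i(x^{j-})].$$
If the laws of the marks are replaced by complex weights summing to one, the same formula defines an operator $Q'$.

Put $\nabla_jg(x)=g(x^{j+})-g(x^{j-})$ and $\nabla_S=\prod_{j\in S}\nabla_j$. We measure responses of all orders by
$$\|g\|_r=\sum_{S\ne\emptyset}r^{|S|}\,\|\nabla_Sg\|_\infty .$$

**Lemma.** *There are $r\in(0,1/2]$ and $\eta>0$, depending only on $\Delta$ and $L$, with the following property. Suppose that $\sum_jc_{ij}\le1/2$ for all $i$, and that each set of complex weights is within $\ell^1$ distance $\eta$ of the law it replaces. Then, for every complex function $g$,*
$$\|Q'g\|_r+\|Q'g-Qg\|_\infty\le\tfrac34\|g\|_r . \tag{7}$$

The proof is in the Appendix. To use the Lemma, set $g_n=Q'^ng$. Then $\|g_n\|_r\le(3/4)^n\|g\|_r$, and the oscillation of $g_n$ is at most $\|g_n\|_r/r$. Since $Q$ is an average,
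$$\|g_{n+1}-g_n\|_\infty\le(1+1/r)\|g_n\|_r .$$
So $g_n$ converges to a constant, uniformly in the complex weights. The limit is analytic in these weights because each $g_n$ is. By (7), $\|g_n\|_\infty+\|g_n\|_r$ does not increase. For $g$ as in Theorem 1, it follows that
$$\bigl|\lim_nQ'^ng\bigr|\le(1+2r)^{|A_0|}\le2^{|A_0|}. \tag{8}$$

*Proof of Theorem 1(i).* Choose $L$ from (4) so that $D(L)\le1/2$, and take the identity as final mark. Since $\tanh$ is Lipschitz in a strip around the real axis, the perturbed probabilities satisfy $|p'_v-p_v|=O(\Delta\delta)$.

For each configuration $y$ of the inputs of $v$, move weight $p'_v(y)-p_v(y)$ from the constant mark $-1$ to the mark that equals $+1$ only at $y$. The new weights reproduce $p'_v$. For small $\delta$ they are within $\eta$ of the old ones. At real parameters $Q'$ is the true operator $P_L$, so the limit in (8) is the required extension. ∎

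### B. Interpolation from a factorized state

Fix reference magnetizations $b_i\in[-1,1]$. They may come from the time-factorized cavity equations, or may all be zero. Let $R_z$ keep each spin with probability $z$ and otherwise redraw it independently with mean $b_i$. In the basis $\phi_A=\prod_{i\in A}(\sigma_i-b_i)$,
$$R_z\phi_A=z^{|A|}\phi_A .$$
Using (4), choose positive integers $L$ and $n_0$ such that $D(t)\le1/2$ for $t\ge L/2$ and $2^{-n_0}\sup_tD(t)\le1/2$. Define
$$Q_z=P_LR_z\quad\text{(parallel)},\qquad Q_z=e^{zL\mathcal L}R_{z^{n_0}}\quad\text{(sequential)},$$
and set
$$F(z)=\lim_{n\to\infty}Q_z^ng .$$
Then $F(0)$ is the factorized estimate and $F(1)=\langle g\rangle$.

*Proof of Theorem 1(ii).* We show that $F$ is analytic, compute its Taylor coefficients, and resum them.

*Analyticity.* For $z\in[0,1]$, the operator $Q_z$ comes from a block whose final update is the redrawing. In the sequential case, each ordinary mark is also replaced by the identity with probability $1-z$. The damage coefficients have row sums at most $zD(L)$ or $z^{n_0}D(zL)$, and both are at most $1/2$.

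The weights of the marks are polynomials in $z$ of bounded degree and bounded coefficients. Applying the Lemma at each point of $[0,1]$ gives $\delta'>0$, depending only on $(\Delta,T,\rho)$, such that $F$ is analytic and bounded by $2^{|A_0|}$ within distance $\delta'$ of $[0,1]$.

*Coefficients.* The operator $Q_z$ fixes constants and multiplies every other $\phi_A$ by at least one power of $z$. Modulo $z^{k+1}$, the function $Q_z^ng$ is therefore constant and independent of $n$ once $n\ge k+1$. To obtain $F$ through order $k$, we apply $Q_z$ to $g$ exactly $k+1$ times, dropping powers above $z^k$ as they arise.

Call a set *attached* if it contains $A_0$ and each of its connected components meets $A_0$. By induction, every term $z^\ell\phi_A$ that occurs has $A$ inside an attached set of at most $|A_0|+\Delta^{L+1}\ell$ sites:

- For parallel updates, $Q_z\phi_A=z^{|A|}P_L\phi_A$ involves only sites within distance $L$ of $A$.
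- For sequential updates, $\mathcal L\phi_A=\sum_{i\in A}(\tanh\beta h_i-\sigma_i)\phi_{A\setminus i}$. Each summand adds at most $\Delta$ neighbouring sites, and each $\mathcal L$ comes with a factor $z$.

There are at most $2^{\Delta m}$ attached sets of size at most $m$. To see this, search the set starting from $A_0$ and record which neighbours of each site belong to it. Thus only $2^{O(|A_0|+k)}$ terms occur, and each is processed at cost $2^{O(|A_0|+k)}$. There are $O(k^2)$ linear steps, so the total cost has the same form.

*Resummation.* Following [19], put $\Lambda=2/\delta'$ and
$$\varphi(w)=-\frac1\Lambda\log\bigl(1-(1-e^{-\Lambda})w\bigr),\qquad w_0=\frac{1-e^{-\Lambda-1}}{1-e^{-\Lambda}}>1 .$$
Then $\varphi(0)=0$ and $\varphi(1)=1$. For $|w|\le w_0$,
$$-\frac{\log2}{\Lambda}\le\operatorname{Re}\varphi\le1+\frac1\Lambda,\qquad|\operatorname{Im}\varphi|\le\frac{\pi}{2\Lambda},$$
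so $\varphi(w)$ is within distance $\delta'$ of $[0,1]$.

The coefficients of $F\circ\varphi$ through order $k$ are determined by those of $F$. The algorithm returns their sum. By Cauchy's estimate, the error is at most $2^{|A_0|}w_0^{-k}/(w_0-1)$. It suffices to take $k=O(|A_0|+\log(1/\epsilon))$. ∎

Each linear step has norm $2^{O(|A_0|+k)}$, so the computation needs a number of digits that is only polynomial in $|A_0|+\log(1/\epsilon)$.

The relation to [4] is simplest for parallel updates on a fully asymmetric network. Let $b$ solve the cavity equations $b_i=\mathbb E\tanh\beta h_i$, where the inputs are independent with means $b_j$. On a directed tree, $Q_z$ preserves these means when started from independent spins. For $g=\sigma_i$ we therefore get $F(z)=b_i+O(z^{k+1})$ whenever the ball of radius $(k+1)L$ around $i$ is a tree. The series consists of loop corrections to the cavity solution.

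## V. Results

### A. Arbitrary networks and the Bethe temperature

**Theorem 2.** *For every $a>0$ there are integers $\Delta_0$ and $T$ with the following property. Let $\Delta\ge\Delta_0$ and $(\Delta-1+a)\tanh\beta\le1$. Then every network of degree at most $\Delta$, with $|J_{ij}|\le1$ and arbitrary fields, satisfies*
$$D(T)\le1-1/\Delta$$
*under both update rules. In particular, Theorem 1 applies and the mixing time is $O(\log N)$.*

The idea is that the local field fluctuates with variance about $1/\Delta$. This lowers the sensitivity of each spin by a factor $1-1/\Delta$. Polarized inputs or frustrated loops can reduce the variance, but we show that they destroy much more damage than they save.

*Proof.* Absorb $\beta$ into $J$ and $\theta$, so that $|J_{ij}|\le\beta$. We may assume that $a<1$ and that this upper bound is as large as allowed. Then
$$s:=\Delta\beta=1+\frac{1-a}{\Delta}+O(\Delta^{-2}).$$

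Put $\zeta=a/16$. Choose an integer $t_0$ such that both the map $y\mapsto2\tanh(y/2)$ and the flow $\dot y=2\tanh(y/2)-y$ bring $y=3$ below $\zeta/4$ by time $t_0-1$. Choose an integer $t_1\ge1$ with $e^{-2t_1}\le\zeta$, and put $t_*=t_0+t_1$. Finally, choose $T$ so that
$$(1-a/2)(T-t_*)\ge(1-a)T+2. \tag{9}$$
All limits below are for $\Delta\to\infty$, uniformly in sites, initial states and times up to $T$.

Suppose that the theorem fails. Then there is a sequence of networks with $\Delta\to\infty$, and of sites $o$, such that
$$\sum_jC_{oj}(T)>1-1/\Delta. \tag{10}$$

*Step 1: local fields.* Let $h_i(t)$ be the field that an update at time $t$ would use. By Brouwer's theorem, there is a solution of the naive mean-field equations
$$\bar h_i=\theta_i+\sum_kJ_{ik}\tanh\bar h_k.$$
We need three facts.

- **(F1)** $\mathbb E(h_i(t)-\mathbb Eh_i(t))^4=O(\Delta^{-2})$.
- **(F2)** For $t\ge t_0$, we have $|h_i(t)-\bar h_i|\le\zeta$ with probability $1-o(1)$.
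- **(F3)** Suppose two evolutions share their initial spins and noise outside a set of $m$ sites, where their spins may be altered arbitrarily. Then $\sum_k|J_{ik}|\Pr[\text{they differ at }k]=O(m/\Delta)$.

For (F1), let $G_t=|J|^t$ or $e^{t(|J|-1)}$, according to the rule, with absolute values taken entrywise. By (5), $\|\nabla_kP_th_i\|_\infty\le2(|J|G_t)_{ik}$. Since $|J|G_t=G_t|J|$, these bounds are each $O(1/\Delta)$ and have sum $O(1)$ over $k$. The martingale obtained by revealing updates in order thus has jumps $O(1/\Delta)$ and predictable quadratic variation $O(1/\Delta)$. The Burkholder–Rosenthal inequality gives (F1).

For (F2), let $y(t)=\max_i|\mathbb Eh_i(t)-\bar h_i|$, which is initially at most $2s\le3$. By (F1), $\mathbb E\tanh h_k=\tanh\mathbb Eh_k+o(1)$. Also $|\tanh u-\tanh v|\le2\tanh(|u-v|/2)$. Hence $y(t+1)$, or $y+\dot y$ in the sequential case, is at most $2\tanh(y/2)+o(1)$. This gives $y(t)\le\zeta/2$ for $t\ge t_0$, and (F2) follows from (F1).

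For (F3), the altered sites add a source of at most $m\beta$ to the linear inequalities of Section III. Every other site then differs with probability $O(m\beta)$, which proves the claim.

Call $i$ *polarized* if $|\bar h_i|>2\zeta$. Let $I_i$ be the set of unpolarized inputs $l$ of $i$ with $|J_{il}|\ge(1-\zeta)\beta$.

*Step 2: lines of descent.* Let $\sigma$ and $\sigma'$ start from $x^{j+}$ and $x^{j-}$. Put $\chi_k=(\sigma_k-\sigma'_k)/2$ and
$$\Sigma_i^\pm=\sum_k(\pm J_{ik}\chi_k)_+ .$$
Then $(h_i-h_i')/2=\Sigma_i^+-\Sigma_i^-$. By the mean value theorem, an update produces $\chi_i=\pm1$ with probability $\Sigma_i^\pm\psi$, where
$$\psi=\Bigl(1-\frac{\Sigma_i^\mp}{\Sigma_i^\pm}\Bigr)_+\operatorname{sech}^2\hat h\le1 \tag{11}$$
and $\hat h$ lies between $h_i$ and $h'_i$. When this happens, assign to $i$ the parent $k$ with probability $(\pm J_{ik}\chi_k)_+/\Sigma_i^\pm$. A given damaged input $k$ then becomes the parent with probability $|J_{ik}|\psi$, and passes on the sign $\operatorname{sign}(J_{ik})\chi_k$.

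Damage at $(o,T)$ has a unique line of ancestors $\gamma$ going back to $(j,0)$. Multiplying successive conditional probabilities shows that, under parallel updates, a given line has probability
$$\Bigl(\prod_\gamma|J_{ik}|\Bigr)\ \widetilde{\mathbb E}\prod_\gamma\psi . \tag{12}$$
Under $\widetilde{\mathbb E}$, the copies evolve as usual, except that along the line they are held at their prescribed opposite values. For sequential updates, (12) times $e^{-T}$ is the density of the line in its jump times. The extra factor is the probability that no update interrupts the line.

If the line has $m$ jumps, (F3) gives at each jump
$$\widetilde{\mathbb E}\,\Sigma_i^\pm=O(m/\Delta),\qquad\widetilde{\mathbb E}\,|\hat h-h_i(t)|=O(m/\Delta). \tag{13}$$
Here $h_i(t)$ belongs to the unforced evolution from $x$, driven by the same noise off the line.

We describe the sum over lines by a random walk running backward in time from $(o,T)$. It jumps at each integer time in the parallel case and at rate $s$ in the sequential case. From $i$ it moves to $k$ with probability $|J_{ik}|/s$, and is killed with the remaining probability. Write $\mathbf E$ for its average.

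Set $w(\gamma)=\max_x\widetilde{\mathbb E}\prod_\gamma\psi$, with $w=0$ for killed walks. Then
$$\sum_jC_{oj}(T)\le Z\,\mathbf Ew,\qquad Z=1+\frac{(1-a)T+o(1)}{\Delta}, \tag{14}$$
where $Z=s^T$ or $e^{(s-1)T}$. By (10), $\mathbf Ew\to1$.

*Step 3: defects are rare.* A *defect* of the walk is any of the following:

1. It is killed.
2. It jumps from a polarized site at a time $t\ge t_0$.
3. In the sequential case, it jumps from a site $i$ and subsequently visits some $l\in I_i$, and the product of the couplings traversed from $i$ to $l$ has sign opposite to $J_{il}$.

We claim that a defective walk with $m$ jumps and no repeated site has $w\le1-c_m$ for large $\Delta$, with $c_m>0$ independent of $\Delta$.

The first case is trivial. In the second, (F2) and (13) give $|\hat h|\ge\zeta/2$ with probability $1-o(1)$, and we apply (11).

In the third case, with probability at least $e^{-T}$, the site $l$ is not updated after the line leaves it in forward time. It then contributes at least $\beta/2$ to the opposing sum $\Sigma_i^\mp$ in (11). By (13) and Markov's inequality, there is a constant $K_m\ge1$ such that $\Sigma_i^\pm\le K_m\beta$ except with probability $e^{-T}/2$. Thus $\widetilde{\mathbb E}\psi\le1-e^{-T}/(4K_m)$, proving the claim.

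The number of jumps has bounded second moment, and each jump lands on a given site with probability at most $1/\Delta$. Repeated sites therefore have probability $o(1)$. Since $\mathbf Ew\to1$, the probability $\pi_0$ of a defect tends to zero.

Given a jump from $i$ at time $t$, let $\pi(i,t)$ be the probability that this jump and the rest of the walk contain a defect. Apply the strong Markov property at the first jump with $\pi(i,t)>\sqrt{\pi_0}$. Such a jump occurs with probability at most $\sqrt{\pi_0}$. With probability $1-o(1)$, the walk thus survives and has $\pi(i,t)\le\sqrt{\pi_0}$ at every jump. Call such walks *typical*.

*Step 4: the variance along a typical walk.* Consider a jump of a typical walk from $i$ at a time $t>t_*$. We show that, for every initial state,
$$\Delta\operatorname{Var}h_i(t)\ge1-6\zeta-o(1). \tag{15}$$

First, $|I_i|=(1-o(1))\Delta$. Indeed, each of the $\Delta$ possible inputs that is absent or has $|J_{il}|<(1-\zeta)\beta$ adds at least $\zeta/\Delta$ to the killing probability. Each other input is chosen with probability at least $(1-\zeta)/\Delta$. If it is polarized, a defect follows within unit time with probability at least $1/2$.

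For parallel updates, the inputs are conditionally independent given the preceding configuration. By (F2),
$$\operatorname{Var}h_i(t)\ge\sum_{l\in I_i}J_{il}^2\,\mathbb E\operatorname{sech}^2h_l(t-1)\ge|I_i|(1-\zeta)^2\beta^2\bigl(1-9\zeta^2-o(1)\bigr).$$
This proves (15).

For sequential updates, let $f_l=(1-\sigma_l\tanh h_l)/2$ be the flip rate. The martingale of Step 1 gives
$$\operatorname{Var}h_i(t)=\int_0^t\sum_l\mathbb E\bigl[f_l\,(\nabla_lP_uh_i)^2\bigr]\,du, \tag{16}$$
where the bracket is evaluated at $\sigma(t-u)$. For $l\in I_i$ and $u\le t_1$, (F2) gives $\mathbb Ef_l\ge(1-3\zeta-o(1))/2$.

Let $\Phi_{il}(u)$ be the part of $(|J|G_u)_{il}$ contributed by paths whose sign is opposite to $J_{il}$. For damage started at $l$, we have $\frac12\nabla_lP_uh_i=\sum_kJ_{ik}\mathbb E\chi_k(u)$. The event that $l$ has not been updated contributes $J_{il}e^{-u}$. By (12) and $\psi\le1$, contributions of the opposite sign total at most $\Phi_{il}(u)$ in modulus. In every configuration, therefore,
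$$\tfrac14(\nabla_lP_uh_i)^2\ge\bigl(|J_{il}|e^{-u}-\Phi_{il}(u)\bigr)_+^2\ge J_{il}^2e^{-2u}-2\beta\,\Phi_{il}(u).$$
These paths are defects of the third kind, so $\sum_{l\in I_i}\Phi_{il}(u)\le2\pi(i,t)=o(1)$. Restricting (16) to $l\in I_i$ and $u\le t_1$ gives
$$\Delta\operatorname{Var}h_i(t)\ge(1-3\zeta)(1-\zeta)^2(1-e^{-2t_1})-o(1),$$
which proves (15).

*Step 5: conclusion.* Let $\omega(y)=\min(\tanh^2y,\kappa/\Delta)$. For a sufficiently large constant $\kappa$,
$$\Delta\,\mathbb E\,\omega(h_i(t))\ge\Delta\operatorname{Var}h_i(t)-\zeta-o(1). \tag{17}$$
To see this, put $X=\sqrt\Delta\,h_i(t)$. Then $\Delta\omega=\min(X^2,\kappa)+o(1)$, and $X$ has bounded fourth central moment by (F1). If $|\mathbb EX|$ exceeds a large constant, Chebyshev's inequality makes $\mathbb E\min(X^2,\kappa)$ exceed $\operatorname{Var}X$ for large $\kappa$. Otherwise $\mathbb EX^4$ is bounded, and we use $\min(X^2,\kappa)\ge X^2-X^4/\kappa$.

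The function $\omega$ has Lipschitz constant $O(\Delta^{-1/2})$. For fixed $m$, (13) lets us replace $h_i(t)$ by $\hat h$ on the left of (17). By (11),
$$1-\prod_\gamma\psi\ge\sum_\gamma\omega(\hat h)-\frac{m^2\kappa^2}{\Delta^2}.$$
Take a typical walk with a bounded number of jumps, of which $m_*$ occur after time $t_*$. By (15) and (17), it has $\Delta(1-w)\ge(1-8\zeta)m_*-o(1)$. All other walks have $1-w\ge0$. Averaging, and then removing the bound on the number of jumps, gives
$$\liminf\Delta\,\mathbf E(1-w)\ge(1-a/2)(T-t_*).$$
By (9) and (14), $\sum_jC_{oj}(T)\le1-(2-o(1))/\Delta$. This contradicts (10). ∎

### B. Fully asymmetric networks

Suppose that $J_{ij}J_{ji}=0$ for all pairs, and that each site has exactly $d\ge2$ inputs with couplings $\pm1$. Let $S_d$ be a sum of $d$ independent uniform signs. In the ferromagnetic case at zero field, the cavity iteration of [4] has slope
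$$\lambda=\mathbb E\,[S_d\tanh\beta S_d]$$
at zero magnetization. Its critical point is $\lambda=1$. For $d=3$ this is $\beta\approx0.475$, whereas (6) stops at $\beta\approx0.347$.

**Theorem 3.** *If $\lambda<1$, there are $T$, $\ell_0$ and $\theta_0>0$, depending only on $(\beta,d,\Delta)$, with the following property. Every such network with degree at most $\Delta$, girth at least $\ell_0$ and $|\theta_i|\le\theta_0$ has $D(T)\le1/2$ under both rules. In particular, Theorem 1 applies.*

*Proof.* First consider the infinite directed $d$-ary tree at zero field. A gauge change makes all couplings $+1$. Given the initial state, the inputs of a site evolve independently.

Let $f(M)$ be the mean of $\tanh\beta S_d$ when each sign has mean $M$, and let
$$v(y)=\tfrac12[\tanh\beta(y+1)-\tanh\beta(y-1)].$$
Then $f'(M)=d\,\mathbb E_Mv(S_{d-1})\le f'(0)=\lambda$. Indeed, $v$ is even and decreases in $|y|$, while the bias reweights $|S_{d-1}|$ by an increasing hyperbolic cosine. By monotonicity, every magnetization has modulus at most $e^{-(1-\lambda)t}$ at time $t$, under either rule.

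Damage from a given site can enter $i$ through only one input, which is independent of the others. An update using the spins at time $t$ transmits it with probability at most $c(t)/d$, where
$$c(t)=\lambda+d^2e^{-(1-\lambda)t}.$$
Summing over the initial site gives, for the two rules respectively,
$$D(t+1)\le c(t)D(t),\qquad D(t)\le e^{-t}+\int_0^te^{u-t}c(u)D(u)\,du .$$
Iteration or Gronwall's inequality gives $D(t)=O(e^{-(1-\lambda)t})$. Fix $T$ with $D(T)\le1/4$ on the tree.

Now take girth greater than $2n+1$. The sites with a directed path of length at most $n$ to $i$ form the top of this tree, and there are at most $d^{n+1}$ of them. The spin $\sigma_i(T)$ agrees with its tree version unless a causal path of length $n$ ends at $i$, or the fields alter a mark at one of these sites. Each mark is altered with probability at most $2^d\beta\theta_0$. Using (3) also for the more distant initial sites,
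$$D(T)\le\frac14+d^{n+1}\Bigl[\frac{(\Delta T)^n}{n!}+2^d\beta\theta_0Td^{n+1}\Bigr]+\sum_{\ell>n}\frac{(\Delta T)^\ell}{\ell!}.$$
Choose $n$ large and then $\theta_0$ small. ∎

If $\lambda>1$, then $f(M)>M$ for small $M>0$. The all-plus and all-minus evolutions on the tree stay apart forever, so damage does not heal there.

### C. Below the Bethe temperature

The limits of Theorem 2 follow from known equilibrium results. Let $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, and take symmetric couplings.

The sequential stationary state is then the Gibbs measure. On a bipartite graph, parallel dynamics consists of two interleaved alternating Gibbs samplers, so its stationary magnetizations are also the Gibbs ones. On large ferromagnetic trees, these depend appreciably on fields at arbitrarily distant leaves. Thus no scheme that reads only a bounded neighbourhood can reach arbitrary fixed accuracy, under either rule.

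Suppose instead that magnetizations could be computed in time polynomial in $N$ and $1/\epsilon$. Fixing spins one at a time to their more likely values, and absorbing them into the fields, would give a polynomial-time approximation scheme for the partition function.

- **Sequential updates.** Sly and Sun [3] proved that, at these temperatures, the zero-field antiferromagnet on $\Delta$-regular graphs has no such scheme, even a randomized one, unless $\mathrm{NP}=\mathrm{RP}$.
- **Parallel updates.** Cai et al. [21, Theorem 2] treat the antiferromagnet on bipartite graphs of degree at most $\Delta$, in a nonzero field inside the tree non-uniqueness region. At these temperatures, that includes all sufficiently weak nonzero fields. Approximating its partition function is as hard as approximately counting independent sets in bipartite graphs, which is conjectured to be intractable.

## VI. Conclusion and Discussion

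On graphs of bounded degree, a factorized approximation to a non-equilibrium stationary state can be corrected to any accuracy, at polynomial cost, whenever damage heals in the sense of (2). At large degree this covers all networks down to $\coth\beta=\Delta-1+o(1)$, for both update rules. To that accuracy, giving up detailed balance does not move the computational threshold.

The results have limitations. The exponent $C$ obtained here is very large, so we claim no practical advantage over Monte Carlo. At fixed $\Delta$, the exact threshold over all graphs remains open. The healing condition is uniform over sites and initial states. It does not cover Poisson graphs with unbounded degrees, or chaotic phases in which damage spreads although averages relax.

## Appendix: Proof of the Lemma

Choose an integer $n\ge1$ so large that, with
$$M=\Delta^{6n+1},\qquad r=\frac1{400M^2},$$
we have $(\Delta L)^n/n!\le r^2$. A ball of radius $6n$ has at most $M$ sites.

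Given the clocks, let $\nu_v$ be the complex product weight of all marks at $v$ minus their true product law. It has total mass zero. Its $\ell^1$ norm is at most $Y_v=(1+\eta)^{n_v}-1$, where $n_v$ is the number of updates of $v$. Choose $\eta$ so that $(\mathbb EY_v^2)^{1/2}\le r^2$.

Expanding over sites gives $Q'=\sum_BQ_B$. In $Q_B$, the marks at $v\in B$ are summed against $\nu_v$, and all other marks have their true laws. In particular $Q_\emptyset=Q$. It is enough to prove
$$\sum_{(S,B)\ne(\emptyset,\emptyset)}r^{|S|}\|\nabla_SQ_Bg\|_\infty\le\sum_{A\ne\emptyset}\Bigl(\frac{3r}4\Bigr)^{|A|}\|\nabla_Ag\|_\infty . \tag{A1}$$

**Clusters.** Fix $S$, $B$, the initial state $x$ and the clocks. Call a site *bad* if a causal path of length $n$ starts there. This event depends on clocks within distance $n$ and has probability at most $r^2$. Choose, by a fixed rule, a maximal set $W$ of bad sites with mutual distances greater than $2n$. Every bad site is within $2n$ of $W$.

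Split $S\cup B\cup W$ into components by joining sites at distance at most $6n$. Keep the components $K_\alpha$ that meet $S\cup B$. Their $3n$-neighbourhoods $Z_\alpha$ are disjoint.

Every causal path $v_0,\dots,v_\ell$ starting in $K_\alpha$ ends in $Z_\alpha$. This is clear if $\ell<n$. Otherwise $v_0,\dots,v_{\ell-n}$ are bad, and each has a site of $W$ within $2n$. Consecutive such sites are within $4n+1$ of each other, and the first is within $2n$ of $v_0$. They all belong to $K_\alpha$, so $v_\ell$ is within $3n$ of $K_\alpha$.

**One difference per cluster.** Fix the marks outside $B$. Let $u_\alpha$ collect the initial spins in $S\cap K_\alpha$ and the marks in $B\cap K_\alpha$. These variables affect the output only in $Z_\alpha$. In $\nabla_SQ_Bg$, they are summed against a product of measures $\hat\nu_\alpha(du_\alpha)$. Each has total mass zero and $\ell^1$ norm at most
$$2^{|S\cap K_\alpha|}\prod_{v\in B\cap K_\alpha}Y_v .$$

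Because the mass is zero, we may subtract the value at a reference point $u^0_\alpha$. We then telescope the difference over the output spins in $Z_\alpha$. Doing this for each cluster bounds the sum by
$$\sum_{(i_\alpha)\in\prod_\alpha Z_\alpha}\|\nabla_{\{i_\alpha\}}g\|_\infty\prod_\alpha w_\alpha(i_\alpha), \tag{A2}$$
where
$$w_\alpha(i)=\int\mathbf 1\{\Xi_i(u_\alpha)\ne\Xi_i(u^0_\alpha)\}\,|\hat\nu_\alpha|(du_\alpha).$$

**Averaging.** A *polymer* is a triple of sets $\Gamma=(S_\Gamma,B_\Gamma,W_\Gamma)$ such that:

- their union $K_\Gamma$ is connected at range $6n$;
- $S_\Gamma\cup B_\Gamma\ne\emptyset$;
- the sites of $W_\Gamma$ are more than $2n$ apart.

Each cluster above defines a polymer. Call a polymer *simple* if it equals $(\{j\},\emptyset,\emptyset)$.

For a simple polymer, let $X(\Gamma,i)$ be the indicator that $\operatorname{dist}(i,j)<n$, that no bad site lies within $2n$ of $j$, and that $\Xi_i(x^{j+})\ne\Xi_i(x^{j-})$. For any other polymer, put
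$$X(\Gamma,i)=\mathbf 1\{\operatorname{dist}(i,K_\Gamma)\le3n\}\;2^{|S_\Gamma|}\prod_{v\in B_\Gamma}Y_v\prod_{v\in W_\Gamma}\mathbf 1\{v\text{ is bad}\}.$$

For the actual clusters, $w_\alpha(i)\le X(\Gamma_\alpha,i)$. In the simple case this holds because no site of $W$ is within $6n$ of $j$, so no bad site is within $4n$ of it.

Each $X(\Gamma,i)$ depends only on clocks and marks within $3n$ of $K_\Gamma$. In the simple case, the absence of nearby bad sites forces all causal paths ending at $i$ to be shorter than $n$, which gives this locality. The variables of polymers more than $6n$ apart are therefore independent.

For a simple polymer, $\mathbb EX(\Gamma,i)\le c_{ij}$. For any other, the Cauchy–Schwarz inequality gives
$$r^{|S_\Gamma|}\,\mathbb EX(\Gamma,i)\le\mathbf 1\{\operatorname{dist}(i,K_\Gamma)\le3n\}\,(2r)^{|S_\Gamma|}\,r^{2|B_\Gamma|}\,r^{|W_\Gamma|}. \tag{A3}$$
Neither bound depends on $x$.

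We bound (A2) by summing over all families of polymers, more than $6n$ apart, whose $S$-parts and $B$-parts make up $S$ and $B$. Take expectations, multiply by $r^{|S|}$, and sum over $(S,B)$. For a fixed set $A=\{i_\alpha\}$, drop the constraints between polymers. The left side of (A1) is then at most
$$\sum_{A\ne\emptyset}\|\nabla_Ag\|_\infty\prod_{i\in A}\Bigl(r\sum_jc_{ij}+E_i\Bigr),$$
where $E_i$ is the sum of the right side of (A3) over non-simple polymers.

**Summation.** It remains to show that $E_i\le r/4$. A contributing polymer contains one of at most $M$ sites near $i$.

A non-simple polymer with one site has that site in $B_\Gamma$, or in both $S_\Gamma$ and $W_\Gamma$. These polymers contribute at most
$$M\bigl[r^2(1+2r)(1+r)+2r^2\bigr]\le4Mr^2.$$

For larger polymers, the sum over the possible roles of one site is $(1+2r)(1+r^2)(1+r)-1\le4r$. In a graph of degree at most $M$, a given site lies in at most $(eM)^{m-1}$ connected sets of size $m$ [22, Lemma 2.1]. Hence
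$$E_i\le4Mr^2+M\sum_{m\ge2}(eM)^{m-1}(4r)^m\le100M^2r^2=\frac r4 .$$
Together with $\sum_jc_{ij}\le1/2$, this proves (A1). ∎

## References

[1] D. Weitz, Proc. 38th ACM Symposium on Theory of Computing, 140 (2006).

[2] J. Zhang, H. Liang and F. Bai, Inf. Process. Lett. **111**, 702 (2011).

[3] A. Sly and N. Sun, Ann. Probab. **42**, 2383 (2014).

[4] E. Aurell and H. Mahmoudi, *A message-passing scheme for non-equilibrium stationary states*, arXiv:1012.3388.

[5] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[6] I. Neri and D. Bollé, *The cavity approach to parallel dynamics of Ising spins on a graph*, arXiv:0905.3260.

[7] Y. Kanoria and A. Montanari, Ann. Appl. Probab. **21**, 1694 (2011).

[8] S. Crotti, T. Barthel and A. Braunstein, *Nonequilibrium steady-state dynamics of Markov processes on graphs*, arXiv:2411.19100.

[9] B. Derrida and G. Weisbuch, Europhys. Lett. **4**, 657 (1987).

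[10] L. N. Vaserstein, Probl. Inf. Transm. **5**, 47 (1969); R. L. Dobrushin, Probl. Inf. Transm. **7**, 149 (1971).

[11] C. Maes and S. B. Shlosman, Commun. Math. Phys. **135**, 233 (1991).

[12] E. Mossel and A. Sly, Ann. Probab. **41**, 294 (2013).

[13] W. Feng, H. Guo, C. Wang, J. Wang and Y. Yin, *Towards derandomising Markov chain Monte Carlo*, arXiv:2211.03487.

[14] J. Liu, C. Wang, Y. Yin and Y. Yu, *Phase transitions via complex extensions of Markov chains*, arXiv:2411.06857.

[15] S. Ott, Commun. Math. Phys. **377**, 675 (2020).

[16] Š. Šmíd, R. Meister, M. Berta and R. Bondesan, *Constant-time equilibration of observables under rapid Lindbladian dynamics*, arXiv:2608.28451.

[17] X. Chen, W. Feng, H. Guo, X. Zhang and Z. Zou, *Deterministic counting from coupling independence*, arXiv:2410.23225.

[18] S. Shao and K. Shi, *Coupling independence implies zero-freeness*, arXiv:2610.12456.

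[19] A. Barvinok, *Combinatorics and Complexity of Partition Functions* (Springer, 2016).

[20] V. Patel and G. Regts, SIAM J. Comput. **46**, 1893 (2017).

[21] J.-Y. Cai, A. Galanis, L. A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič and E. Vigoda, *#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region*, arXiv:1311.4451.

[22] C. Borgs, J. Chayes, J. Kahn and L. Lovász, Random Struct. Algorithms **42**, 1 (2013).
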